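# Shallow Vision Transformers Learn from Logarithmically Many Samples: Training, Generalization, and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Liu and Chen (2023) studied a shallow Vision Transformer (ViT) on data labeled by a majority vote between two of $M$ token patterns. Their bound for zero generalization error requires order $\alpha_*^{-2}$ samples, where $\alpha_*$ is the fraction of label-relevant tokens. We show that $O(\log\min\{M,2/\alpha_*\})$ samples suffice, and that no learner can improve this order. The network is trained by $O(1/\alpha_*)$ steps of stochastic gradient descent (SGD) on the unregularized hinge loss, followed by a label-free rescaling. It has two hidden neurons, and its initial model is computed from the same inputs without their labels. We assume that the vote margin and the label-relevant fraction are of order $\alpha_*$ in every sample, and that the count of each background pattern is independent of the label. Without some condition of the latter kind, zero error is unattainable. With its attention frozen, the same network needs $\Omega(\min\{M,1/\alpha_*\})$ samples, so training the attention gives an exponential saving.

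## 1 Introduction

The label of an image often depends on a small share of its patches, and attention is designed to find them. Li et al. (2023) made this quantitative for one self-attention layer followed by a two-layer perceptron. Their main theorem asserts that SGD, started from a suitable pre-trained model, reaches zero generalization error with about $\alpha_*^{-2}$ samples.

This is the rate for detecting a signal of size $\alpha_*$ in an average of tokens. Attention, however, can reweight tokens before it averages them. This leads to the question we study:

> *Must the sample complexity of a shallow ViT trained by SGD grow polynomially as the label-relevant tokens become rare?*

**Contributions.** We show that it need not, and we determine the optimal order.

**First, we reduce the sample complexity from $\alpha_*^{-2}$ to $\log\min\{M,2/\alpha_*\}$ and prove a matching lower bound.** For fixed $M$, the bound does not depend on $\alpha_*$. The number of iterations remains linear in $1/\alpha_*$.

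**Second, we remove the external pre-trained model and the width requirement.** Two hidden neurons suffice, and the admissible token noise no longer shrinks with $M$.

**Third, we separate trained attention from frozen attention.** Li et al. compare two sufficient conditions, and point out that this is not a rigorous separation. We compare an upper bound with a lower bound, and the gap is exponential.

### 1.1 Background and Related Work

**Learning to select tokens.** Oymak et al. (2023) analyze three gradient steps of prompt-attention. Barnfield et al. (2025) give exact asymptotics for a staged procedure whose sample size is proportional to the dimension. In both works, the background tokens are built from independent noise vectors. Wang et al. (2024) treat sparse token selection with population gradients, and Wu et al. (2025) show that trained embeddings select important tokens.

**Generalization of shallow Transformers.** Later theory covers benign overfitting (Jiang et al., 2024), training near initialization (Arda et al., 2026), teacher models (Zhang et al., 2026) and VC dimension (Yang et al., 2026). To our knowledge, no earlier result gives a gradient-trained network a sub-polynomial dependence on $1/\alpha_*$ in the majority-vote model.

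**Ideas we build on.** Lu et al. (2021) found a conserved relation between a word's attention score and the squared norm of its embedding. Tian et al. (2024) derived related invariants, including one for unnormalized exponential attention. Lu et al. assume that background words barely move, whereas we have to prove such a bound from very few samples.

Our potential follows the view of reparametrized gradient descent as mirror descent (Woodworth et al., 2020; Amid and Warmuth, 2020), and we count updates as in the perceptron proof (Novikoff, 1962). We use a zero token as an attention sink (Xiao et al., 2024). Our initialization resembles inverse-frequency weighting (Spärck Jones, 1972). The lower bound for frozen attention adapts the span argument of Warmuth and Vishwanathan (2005).

**Notations.** We write $[K]=\{1,\dots,K\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameter $\Lambda$ of Assumption 2.

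## 2 Problem Formulation and Learning Algorithm

We observe $N$ independent samples $(X^n,y^n)$ from a distribution $\mathcal D$, where $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$ and $y\in\{\pm1\}$. We append a small constant coordinate $h>0$ to each token, which gives the linear maps a bias, and we add one zero token. Thus $\hat x_l=(x_l,h)$ and $\hat X=[0,\hat x_1,\dots,\hat x_L]$. The network is that of Li et al., whose formulation allows zeroed tokens:

$$F(X)=\frac1L\sum_{l=1}^L a^\top \mathrm{Relu}\Big(W_OW_V\hat X\,\mathrm{softmax}\big(\hat X^\top W_K^\top W_Q\hat x_l\big)\Big).\tag{1}$$

We use scalar queries, keys and values, two hidden neurons, and the fixed output layer $a=(1,-1)^\top/\sqrt2$. We set $\mathrm{Relu}'(0)=1/2$. The population risk is $\mathcal L(F)=\mathbb E\max\{1-yF(X),0\}$.

Let $\gamma$ and $\Lambda$ be the parameters of Assumption 2 below, and put

$$\zeta=\frac1{2000\Lambda^2},\qquad \rho=\frac{2\Lambda}{\zeta^2},\qquad b=\log\frac Lh .$$

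We write the weights in the following coordinates, with $w,v,q\in\mathbb R^d$:

$$\begin{aligned}W_K&=(hw^\top,\ w_0-b), & W_V&=(hv^\top,\ v_0),\\ W_Q&=\Big(\frac{q^\top}{h},\ \frac{1+q_0}{h^2}\Big), & W_O&=\frac{\sqrt2}{\rho h^2}\,(1+o_+,\ -1-o_-)^\top.\end{aligned}\tag{2}$$

Let $\theta=(w_0,v_0,q_0,q,o_+,o_-)$, and define

$$\omega(x)=e^{\langle w,x\rangle},\qquad \varphi(x)=\omega(x)\langle v,x\rangle,\qquad z(X)=\frac1L\sum_l\omega(x_l)x_l .$$

**Algorithm 1.**

1. *Label-free initialization.* Set $w=v=0$, $\theta=0$ and $J=\lceil2\log_2(1/\gamma)\rceil$. For $k=0,\dots,J$, take a gradient step in $w$ on $\frac1{2N}\sum_n\|z(X^n)\|^2$ with step size $\lambda_k=2^{k-J}\zeta^2/\gamma^2$.
2. *SGD.* Cycle through the samples one at a time. Update $W_Q,W_K,W_V,W_O$ simultaneously by the gradient of the hinge loss, with the common step size $\eta\rho h^2$. A step is *active* if $yF(X)<1$. Inactive steps change nothing.
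3. *Label-free balancing (optional).* Let $x^+$ and $x^-$ be the training tokens with the largest and smallest $\varphi$. Add $\sum_\pm\log\big(\rho/(\gamma|\varphi(x^\pm)|)\big)\,x^\pm$ to $w$.
4. *Output.* Multiply $W_O$ by $3\Lambda$, which changes no prediction. Call the resulting network $\hat F$.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**(P1). Frequent background patterns can be neutralized without labels.** A pattern that fills most of an image can have a chance correlation of order $N^{-1/2}$ with the label. This hides a signal of size $\alpha_*$ unless $N\gtrsim\alpha_*^{-2}$. Step 1 lowers the weighted frequency of every pattern to $O(\alpha_*)$, so constant relative accuracy is enough afterwards.

**(P2). Joint training of keys and values turns a constant lead into a large one.** The key and value of a pattern reinforce each other. Its contribution to the output diverges as its accumulated gradient approaches a finite threshold. The two discriminative patterns approach this threshold, while all others stay well short of it.

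**(P3). Initialization alone is not enough.** If the attention is frozen after Step 1, the sample complexity is polynomial again.

### 3.2 Data Model

Each token is a noisy copy of one of the patterns $\mu_1,\dots,\mu_M$, where $M\ge3$. Let $f_j=f_j(X)$ be the fraction of tokens of pattern $j$. The label is $y=\mathrm{sign}(f_1-f_2)$. Patterns 1 and 2 are *discriminative*, and the others form the *background*. Put $f_*=\max\{f_1,f_2\}$, $f_\#=\min\{f_1,f_2\}$ and $\alpha_*=\mathbb Ef_*$.

**Assumption 1.** For all $i,j$, we have $|\langle\mu_i,\mu_j\rangle-\mathbf 1\{i=j\}|\le\nu$. Every token lies within distance $\nu$ of its pattern.

The noise may be adversarial and may depend on the label. The hypotheses of Li et al. imply Assumption 1 with $\nu=6(\sigma+\tau)$, where $\sigma$ is their initial model error and $\tau$ is their token noise (Appendix A.1).

**Assumption 2.**

1. Almost surely, $f_*-f_\#\ge\gamma>0$ and $f_*\le\Lambda\gamma$.
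2. The label is uniform on $\{\pm1\}$ and, for each $j\ge3$ separately, independent of $f_j$.

The first part gives $\gamma\le\alpha_*\le\Lambda\gamma$. The second excludes spurious correlations. Background counts may still be large, highly variable and dependent on one another. Li et al. state conditions on averages only, but under those conditions no algorithm can guarantee zero error (Appendix A.2).

### 3.3 Formal Theoretical Results

**Theorem 1 (Generalization of ViT).** *For every $\Lambda\ge1$ there are $C,\varepsilon>0$ with the following property. Suppose Assumptions 1 and 2 hold and*

$$N\ge C\log\min\Big\{M,\frac2\gamma\Big\},\qquad \eta\le\frac{\varepsilon}{1+\gamma N^2},\qquad \nu\le\varepsilon\gamma\sqrt{\frac{\eta}{N+\log(e/\gamma)}}.\tag{3}$$

*Let $h$ be sufficiently small; an inverse polynomial in $N,L,1/\gamma,1/\eta$ suffices. Then, with probability at least $0.99$, SGD reaches zero training loss within $T=C(\gamma^{-1}+N)/\eta$ steps, and the following hold.*

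*(a) With Step 3, $\mathcal L(\hat F)=0$.*

*(b) Without Step 3, $\mathcal L(\hat F)\le C/N$.*

*(c) Without Step 3, $\mathcal L(\hat F)=0$ under either of two conditions:*

- *$f_\#\le f_*/(2\Lambda)$ almost surely;*
- *$\Pr\big(y=s,\ f_*-f_\#\le(1+\frac1{4\Lambda})\gamma\big)\ge7/N$ for both $s=\pm1$.*

The last condition holds, for example, when the vote margin always equals $\gamma$. The synthetic experiments of Li et al. have such a constant margin. For the smallest admissible $N$ we have $\gamma N^2=O(1)$, so $\eta$ can be a constant. Table 1 uses this choice.

**Table 1: Requirements for zero generalization error.**

| | Li et al. (2023) | Theorem 1 |
|---|---|---|
| Samples | $\alpha_*^{-2}$ | $\log\min\{M,2/\alpha_*\}$ |
| Iterations, as a function of $\alpha_*$ | $\alpha_*^{-1}$ | $\alpha_*^{-1}$ |
| Hidden neurons | $M^2\log N$ | $2$ |
| Noise level | $\min\{\alpha_*,1/M\}$ | $\alpha_*/\sqrt{\log(e/\alpha_*)}$ |
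| Initial model | assumed given | computed from the $N$ inputs |
| Pattern counts | conditions on averages | Assumption 2 |

For the next two results, suppose $\gamma L$ is an integer and let $K=\min\{\lfloor(M-1)/2\rfloor,\lfloor1/\gamma\rfloor\}$. Appendix C constructs distributions $\mathcal D_1,\dots,\mathcal D_K$ that satisfy both assumptions with $\nu=0$, $\Lambda=1$ and $f_\#=0$. Theorem 1(c) applies to all of them.

**Proposition 1 (Optimality).** *For every learner there is a $k$ such that, on $\mathcal D_k$, its classification error is below $1/4$ with probability at most $2^N/K$.*

**Proposition 2 (Generalization with frozen attention).** *Keep $W_K$ and $W_Q$ at their values after Step 1, and train $W_V$ and $W_O$ by any number of gradient steps of any sizes. If $N\le K/10$, then on some $\mathcal D_k$ the classification error is at least $3/64$ with probability at least $1/2$.*

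**Remark 1 (Advantage of training the attention).** When $M\ge1/\alpha_*$, trained attention needs $\Theta(\log(2/\alpha_*))$ samples, while frozen attention needs $\Omega(1/\alpha_*)$.

**Remark 2 (Scope).** Theorem 1 concerns our initialization and batch size one. It makes no claim about every initial model allowed by Li et al. Under the scaling (2), most of the attention stays on the zero token, and $W_Q$ and $W_O$ move little. The learning takes place in $W_K$ and $W_V$. For small $M$, our noise condition is stricter than theirs by a factor $\sqrt{\log(e/\alpha_*)}$. Our constants are large and not optimized.

**Proposition 3 (Attention map).** *On the event of Theorem 1, at the end of Step 2, every query gives each discriminative token $\Omega(\alpha_*^{-1/2})$ times the weight that it gives any background token.*

**Proof idea sketch.** In the noiseless limit with small steps, pattern $j$ has a key $w_j$ and a value $v_j$. On active samples they follow

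$$\dot v_j=yf_je^{w_j},\qquad \dot w_j=yf_je^{w_j}v_j .$$

The Gaussian Mills ratio $R$ satisfies $R'(v)=vR(v)-1$. Therefore

$$\frac{d}{dt}\big[e^{-w_j}R(\pm v_j)\big]=\mp yf_j ,$$

so the dynamics are linear in these coordinates. The sum of the two discriminative coordinates is positive and falls at rate at least $\gamma$, which bounds the number of updates. The background coordinates change by only a small fraction of their initial values.

**Technical novelty.** The new ingredients are the label-free equalization and the use of the Mills ratio as a potential for discrete, noisy SGD. The potential remains accurate even when the conservation law $w_j-v_j^2/2=\text{const}$ has drifted substantially. Such drift can occur over $1/\alpha_*$ steps of constant size.

## 4 Conclusion

On majority-vote data without spurious correlations, a shallow ViT trained by SGD attains the optimal sample complexity $\Theta(\log\min\{M,2/\alpha_*\})$. Training the attention is necessary for this network to do so. We leave open whether a standard random initialization achieves the same rate, and what SGD achieves under spurious correlations.

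# Appendix

Section A compares our assumptions with those of Li et al., and Section B fixes notation. Section C states the core lemma and derives the main results from it. Section D proves the core lemma, using three auxiliary lemmas proved in Section E.

## A Comparison with Li et al. (2023)

### A.1 Their hypotheses imply Assumption 1

Their tokens have unit norm and lie within $\tau$ of a pattern, so every pattern that occurs has norm at most $1+\tau$. They also assume a matrix $W$ with $\|W\|\le1$ and orthonormal vectors $p_j$ with $\|W\mu_j-p_j\|\le\sigma$.

Suppose $\sigma+\tau\le1$. Then $|\langle W\mu_i,W\mu_j\rangle-\mathbf 1\{i=j\}|\le3\sigma$. Cauchy–Schwarz for the positive semidefinite matrix $I-W^\top W$ gives

$$|\mu_i^\top(I-W^\top W)\mu_j|\le(1+\tau)^2-(1-\sigma)^2\le3(\sigma+\tau).$$

Adding the two bounds gives Assumption 1 with $\nu=6(\sigma+\tau)$.

### A.2 Zero error requires a condition on the background

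Take orthonormal patterns $A,A',B$ and a fourth filler pattern. Let $\gamma\le1/3$ with $\gamma L$ an integer, and let $p=1/(4N)$. There are four noiseless inputs, each completed with filler:

| Probability | Fractions of $(A,A',B)$ |
|---|---|
| $1/2-p$ | $(\gamma,\gamma,0)$ |
| $1/2-p$ | $(0,0,\gamma)$ |
| $p$ | $(2\gamma,0,\gamma)$ |
| $p$ | $(0,2\gamma,\gamma)$ |

Consider the two tasks $(\mu_1,\mu_2)=(A,B)$ and $(\mu_1,\mu_2)=(A',B)$. Both are balanced and have vote margin $\gamma$. With identity initial weights, both meet the data and initialization conditions of Li et al.

With probability at least $1/2$, the training set contains only the first two inputs, on which the tasks agree. They disagree on the third input. Hence every learner has positive risk with probability at least $1/4$ on one of the tasks. Since $N$ is arbitrary, the zero-error statement of Li et al. needs an additional hypothesis.

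## B Preliminaries

Write $\ell=\log(e/\gamma)$. We may assume that $\nu$ equals its upper bound in (3). The constant $\varepsilon$ is chosen last, and no $O(\cdot)$ depends on it.

A *token* is any vector within $\nu$ of a pattern, so the patterns themselves are tokens. All tokens have norm at most 2 and satisfy

$$\big|\langle x,x'\rangle-\mathbf 1\{x,x'\text{ have the same pattern}\}\big|\le5\nu.\tag{4}$$

For $j\in[M]$, define

$$w_j=\langle w,\mu_j\rangle,\quad v_j=\langle v,\mu_j\rangle,\quad u_j=e^{w_j},\quad z_j(X)=\frac1L\sum_{l:\,x_l\text{ of pattern }j}\omega(x_l),$$

$$g_j=\frac1N\sum_ny^nf_j(X^n),\qquad s_j^2=\frac1N\sum_nf_j(X^n)^2 .$$

Since $\sum_jf_j=1$, we have $\sum_js_j^2\le1$ and $\sum_js_j\le\sqrt N$. Put $G(X)=\langle v,z(X)\rangle$, $\beta_1=u_1v_1$ and $\beta_2=-u_2v_2$. Time $t$ counts SGD steps, and $\Delta$ denotes the change in one step.

The Mills ratio is

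$$R(v)=e^{v^2/2}\int_v^\infty e^{-s^2/2}ds=\int_0^\infty e^{-vs-s^2/2}ds .$$

It is positive and decreasing, with $R(0)=\sqrt{\pi/2}$, $R'=vR-1$ and $vR(v)\le1$. On $[-2,\infty)$, the functions $(1+|v|)R$, $|R'|/R$ and $R''/R$ are bounded. Indeed, the last two are moments of the density proportional to $e^{-vs-s^2/2}$ on $s>0$, and these moments decrease in $v$.

Define $P_j^\pm=R(\pm v_j)/u_j$, and abbreviate $P_1=P_1^+$ and $P_2=P_2^-$.

## C Proof of the Main Theorem and Propositions

**Lemma 1.** *There is a constant $C_0=C_0(\Lambda)$ such that, under (3) and on the event of Lemma 2, the following hold at every time.*

**Claim 1.** *At most $6/(\eta\gamma)$ active steps have occurred, $\|v\|^2\le C_0/\gamma$, and $\|w\|\le C_0\sqrt N/\gamma$.*

**Claim 2.** *For $i=1,2$, we have $P_i\le2$, $w_i\le v_i^2/2+0.01$ and $\beta_i\le(\rho+6)/\gamma$.*

**Claim 3.** *For $j\ge3$, both $u_j(0)P_j^+$ and $u_j(0)P_j^-$ lie in $[1,3/2]$.*

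*Moreover, every token $x$ of pattern $j$ and every input $X$ with $f_*\le\Lambda\gamma$ satisfy*

$$\omega(x)=(1+O(\varepsilon))u_j,\qquad \langle v,x\rangle=v_j+O(\varepsilon\sqrt{\eta\gamma}),\tag{5}$$

$$u_j\le2,\ \ |v_j|\le1\quad(j\ge3),\qquad u_i\le\max\{2,\beta_i\},\ \ \beta_i\ge-2\quad(i=1,2),\tag{6}$$

$$|\rho F(X)-(\beta_1f_1-\beta_2f_2)|\le4.\tag{7}$$

*No step after time $O((\gamma^{-1}+N)/\eta)$ is active.*

**Proof of Theorem 1.** Lemma 1 gives the bound on $T$. Consider the final SGD iterate, at which every training sample has $yF\ge1$. By symmetry, suppose $\beta_1\le\beta_2$.

Let $\gamma'\le\Lambda\gamma$ be the smallest vote margin of a positive training sample. For that sample, (7) gives $\rho-4\le\beta_1f_1-\beta_2f_2\le\beta_1\gamma'$. Hence

$$\frac{\rho-4}{\gamma'}\le\beta_1\le\beta_2\le\frac{\rho+6}{\gamma},\qquad \rho\,yF(X)\ge\beta_1f_*-\beta_2f_\#-4\quad\text{a.s.}\tag{8}$$

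The output $\hat F$ has zero loss wherever $yF\ge1/(3\Lambda)$.

*Part (a).* By (6) and (8), $|v_1|,|v_2|\ge1$. By (5), $\varphi$ then equals $(1+O(\varepsilon))\beta_1$ on pattern 1 and $-(1+O(\varepsilon))\beta_2$ on pattern 2. On the background, $|\varphi|\le2+O(\varepsilon)$. Thus $x^+$ has pattern 1, $x^-$ has pattern 2, and both logarithms in Step 3 are $O(1)$.

By (4), after Step 3 we have $\varphi=\pm(1+O(\varepsilon))\rho/\gamma$ on the two discriminative patterns and $|\varphi|\le3$ on the background. Lemma 4 gives $\rho\,yF\ge\rho-4$ almost surely.

*Part (b).* Partition $[0,\Lambda\gamma]^2$ into $O(1)$ cells of side at most $\gamma/10$. Two inputs whose pairs $(f_1,f_2)$ share a cell have the same label. By (7) and (8), their values of $\rho F$ differ by at most $(\rho+6)/5+8\le\rho/2$. So the loss of $\hat F$ vanishes on every cell that contains a training sample.

A cell of mass $p$ contributes $p(1-p)^N\le1/N$ to the expected mass of the empty cells. By Markov's inequality, this mass is $O(1/N)$ with probability at least $0.998$. The loss is $O(1)$ everywhere by (7) and (8), which proves (b).

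*Part (c).* If $f_\#\le f_*/(2\Lambda)$, then (8) gives

$$\rho\,yF\ge(\rho/2-7)/\Lambda-4\ge\rho/(3\Lambda).$$

Under the second condition, with probability at least $1-2e^{-7}$, each class has a training sample with margin at most $(1+\frac1{4\Lambda})\gamma$. Then $\gamma\beta_1\ge\rho-\frac{\rho}{4\Lambda}-4$ and $\gamma(\beta_2-\beta_1)\le\frac\rho{4\Lambda}+10$. Since $f_\#\le(\Lambda-1)\gamma$,

$$\rho\,yF\ge\beta_1(f_*-f_\#)-(\beta_2-\beta_1)f_\#-4\ge\tfrac34\rho-10\Lambda\ge\rho/2 .$$

The failure probabilities sum to at most $0.005+0.002+2e^{-7}<0.01$. ∎

**Proof of Proposition 1.** Take orthonormal patterns $e_0$ and $e_{k,\pm1}$ for $k\in[K]$. Draw $\xi$ uniformly from $\{\pm1\}^K$. The input contains $\gamma L$ copies of each $e_{k,\xi_k}$ and is completed with copies of $e_0$. Under $\mathcal D_k$, the discriminative patterns are $e_{k,+1}$ and $e_{k,-1}$, so $y=\xi_k$.

The law of the inputs does not depend on $k$. Fix the inputs and the learner's randomness. As the labels vary, the learner has at most $2^N$ possible outputs. Each output has error below $1/4$ for at most one $k$, because $\Pr(\xi_k\ne\xi_{k'})=1/2$ for $k\ne k'$. Averaging over $k$ proves the claim. ∎

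**Proof of Proposition 2.** All queries are equal, and the attention output is a positive multiple of a fixed affine function of $\xi$. The row $W_V$ starts at zero and stays in the span of the $N$ training outputs. By positive homogeneity, the prediction is determined by the sign of $c_0+\langle c,\xi\rangle$. Here $c$ lies in a subspace of $\mathbb R^K$ of dimension at most $N$ that depends only on the unlabeled inputs.

Let $\Pi$ be the orthogonal projection onto this subspace. Since $\operatorname{tr}\Pi\le K/10$, at least half of the indices $k$ satisfy $\Pi_{kk}\le1/5$. For these indices, $c_k^2\le\|c\|^2/5$.

Fix such a $k$. If $c=0$, the error is at least $1/2$. Otherwise $S=\sum_{i\ne k}c_i\xi_i$ is symmetric, with $\mathbb ES^2\ge4c_k^2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\Pr(|S|>|c_k|)\ge3/16$. By symmetry, $\Pr(|c_0+S|>|c_k|)\ge3/32$.

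On this event the prediction does not depend on $\xi_k$, so it is wrong with conditional probability at least $1/2$. Averaging over $k$ finishes the proof. ∎

**Proof of Proposition 3.** By (8) and Claim 1, $u_i=\beta_i/|v_i|=\Omega(\gamma^{-1/2})$ for $i=1,2$. For $j\ge3$ we have $u_j\le2$. The result follows from (5) and Lemma 4(ii). ∎

## D Proof of Lemma 1

We prove the three claims by a joint induction. They hold at time 0 by Lemma 3. Assume that they hold up to time $t$. Section D.1 derives estimates for all steps up to and including step $t$. Sections D.2–D.4 use them to prove the claims at time $t+1$.

### D.1 One-step estimates

Claim 1 and (3) give $\nu\|w\|=O(\varepsilon)$ and $\nu\|v\|=O(\varepsilon\sqrt{\eta\gamma})$. This proves (5).

For $j\ge3$, Claim 3 gives $R(-|v_j|)/R(|v_j|)\le3/2$. This ratio increases in $|v_j|$ and exceeds 5 at $|v_j|=1$, so $|v_j|<1$. Claim 3 also gives $u_j\le R(0)u_j(0)\le2$.

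By Claim 2,

$$2\ge P_1\ge e^{-0.01}\int_{v_1}^\infty e^{-s^2/2}ds .$$

Since $\int_{-1}^\infty e^{-s^2/2}ds>2.1$, we get $v_1>-1$. Likewise $-v_2>-1$. If $|v_i|\le1$, then $u_i\le e^{0.51}\le2$. Otherwise $u_i\le\beta_i$. This proves (6), and it shows that $u_i(1+|v_i|)=O(1/\gamma)$.

Consequently, every input with $f_*\le\Lambda\gamma$ satisfies

$$\frac1L\sum_l\big(\omega(x_l)+|\varphi(x_l)|\big)\le C_1.\tag{9}$$

The constant $C_1$ does not depend on $C_0$, once $\varepsilon$ is small enough that $\nu\|w\|,\nu\|v\|\le0.01$.

Background tokens contribute at most 3 in absolute value to $G$. Discriminative tokens contribute $\beta_1f_1-\beta_2f_2+O(\varepsilon)$. Lemma 4, with $B=O(\sqrt N/\gamma)$, now gives (7).

Consider an active step on $(X,y)$, and put $d_j=\eta yz_j(X)$. Take inner products of the updates in Lemma 4(iii) with $\mu_j$. By (4), (5) and (9),

$$\Delta v_j=d_j+O(\eta\nu),\qquad \Delta w_j=d_j(v_j+r_j)+O(\eta\nu),\qquad r_j=O(\varepsilon\sqrt{\eta\gamma}).\tag{10}$$

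In addition, $d_j=(1+O(\varepsilon))\eta yf_ju_j$ and $|d_j|(1+|v_j|)=O(\eta)$.

Suppose $v_j\ge-1$. Taylor's theorem and the identity $R'/R=v-1/R$ give

$$\begin{aligned}\Delta P_j^+&=P_j^+\Big[\frac{R'(v_j)}{R(v_j)}\Delta v_j-\Delta w_j+O\big((\Delta v_j)^2+(\Delta w_j)^2\big)\Big]\\&=-\frac{d_j}{u_j}+P_j^+\cdot O\big(|d_jr_j|+d_j^2(1+|v_j|)^2+\eta\nu\big).\end{aligned}$$

Since $(1+|v|)R(v)$ is bounded, $P_j^+|d_j|(1+|v_j|)=O(\eta f_j)$. The same computation applies with the signs reversed. Therefore, whenever $\pm v_j\ge-1$,

$$\Delta P_j^\pm=\mp\eta yf_j+O\big(\varepsilon\eta f_j+\eta\nu P_j^\pm\big).\tag{11}$$

For $P_1$ and $P_2$, the error term is $O(\varepsilon\eta\gamma)$. As $y(f_1-f_2)\ge\gamma$, every active step satisfies

$$\Delta(P_1+P_2)\le-\eta\gamma/2,\qquad |\Delta P_i|\le2\Lambda\eta\gamma.\tag{12}$$

### D.2 Proof of Claim 1

The sum $P_1+P_2$ is positive, and it starts below $2.6$ by Lemma 3. So (12) allows at most $6/(\eta\gamma)$ active steps.

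On an active step, $yG\le\rho+1$. Lemma 4 and (9) then give $\Delta\|v\|^2=O(\eta)$ and $\|\Delta w\|=O(\eta)$, with constants independent of $C_0$. Sum over the active steps and use $\|w(0)\|=O(\sqrt N/\gamma)$. This proves both norm bounds for a large enough $C_0$.

### D.3 Proof of Claim 2

**The bound on $w_i$.** Let $D_i=w_i-v_i^2/2$. By (10),

$$\Delta D_i\le d_ir_i-\tfrac12d_i^2+O\big(\eta\nu(1+|v_i|)\big)\le\tfrac12r_i^2+O\big(\eta\nu(1+|v_i|)\big).$$

If $D_i$ is positive after the step, then $v_i^2=O(\ell)$, because $u_i=O(1/\gamma)$. In that case (3) gives $\Delta D_i\le O(\varepsilon\eta\gamma)$. Thus $\max\{D_i,0\}$ grows by $O(\varepsilon)$ in total. It starts at no more than $\zeta^2$, so it stays below $0.01$.

**The bound on $\beta_i$.** Let $\beta=\max\{\beta_1,\beta_2\}$. By (10), one step changes each $\beta_i$ by $O(\eta/\gamma)$. Suppose that $\beta>(\rho+5)/\gamma$ before an active step, say with $y=-1$. By (7),

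$$\rho+4>\beta_2f_*-\beta_1f_\#\ge\beta\gamma-(\beta-\beta_2)\Lambda\gamma .$$

Hence $\beta-\beta_2>1/(\Lambda\gamma)$. So $\beta=\beta_1$, and after the step $\beta_2$ is still below the old value of $\beta$. Moreover $v_1>1$ and $d_1\le0$. By (10), $\beta_1$ grows by a factor of at most $1+O(\eta\nu)$. The case $y=1$ is symmetric.

Multiplying these factors over the active steps gives

$$\beta\le\frac{\rho+5+O(\eta)}{\gamma}\,\big(1+O(\nu/\gamma)\big)\le\frac{\rho+6}{\gamma}.$$

**The bound on $P_i$.** We first observe:

$$\text{if }P_i>\zeta^2\gamma,\text{ then every sample with majority pattern }i\text{ is active.}\tag{13}$$

Indeed, $vR(v)\le1$ gives $\beta_i\le1/P_i$. Then (6) and (7) give $\rho\,yF\le\Lambda/\zeta^2+6<\rho$.

Let *Phase 1* last until the first time $t_1$ at which $\min\{P_1,P_2\}\le\zeta^2\gamma$. All its steps are active by (13), so there are at most $6/(\eta\gamma)$ of them. In each step, (11) gives

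$$\Delta(P_1-P_2)=-\eta y(f_1+f_2)+O(\varepsilon\eta\gamma).$$

Complete passes through the data contribute at most $(6/\gamma)|g_1+g_2|\le6\zeta^2$, by Lemma 2. An incomplete pass and the error terms contribute $O(\eta\gamma N+\varepsilon)=O(\varepsilon)$. Lemma 3 gives $|P_1(0)-P_2(0)|\le16\Lambda^2\zeta^2$.

Hence $|P_1-P_2|\le23\Lambda^2\zeta^2$ up to time $t_1$. Together with $P_1+P_2\le2.6$, this gives $P_i\le2$ in Phase 1. From time $t_1$ on, monotonicity of the sum gives

$$P_1+P_2\le25\Lambda^2\zeta^2<2.\tag{14}$$

### D.4 Proof of Claim 3, and termination

*Phase 2* starts at $t_1$ and consists of blocks of $N$ steps. A new block is opened as long as $P_1+P_2>2\zeta^2\gamma+4\Lambda\eta\gamma N$ at its start. By (12), the $P_i$ that is larger at the start stays above $\zeta^2\gamma$ throughout the block.

By (13) and Lemma 2, a completed block has at least $N/3$ active steps. It therefore lowers $P_1+P_2$ by at least $\eta\gamma N/6$. By (14), at most $1+150\Lambda^2\zeta^2/(\eta\gamma N)$ blocks are opened.

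*Phase 3* is the remaining time. By (12), it contains at most $4\zeta^2/\eta+8\Lambda N$ active steps.

Fix $j\ge3$ and put $\psi(X)=u_j(0)f_j(X)$. By Lemma 3, the training mean of $\psi$ is at most $2\gamma/\zeta$, and its training maximum is at most $\min\{2,2\sqrt N\gamma/\zeta\}$. Summing (11) over the active steps gives

$$u_j(0)P_j^\pm=\sqrt{\pi/2}\mp\eta\sum y\psi+O(\varepsilon)\Big(1+\eta\sum\psi\Big).\tag{15}$$

We bound the sums phase by phase.

- In Phase 1, $\eta\sum\psi\le12/\zeta+O(\varepsilon)$. Splitting into passes and using Lemma 2,
$$\Big|\eta\sum y\psi\Big|\le\frac6\gamma|g_j|u_j(0)+\frac{2\eta\gamma N}{\zeta}\le12\zeta+O(\varepsilon).$$
- In Phase 2, each block contributes at most $2\eta\gamma N/\zeta$. So $\eta\sum\psi\le300\Lambda^2\zeta+O(\varepsilon)=0.15+O(\varepsilon)$.
- In Phase 3, $\eta\sum\psi\le8\zeta^2+16\Lambda\eta\gamma N^{3/2}/\zeta=8\zeta^2+O(\varepsilon)$.

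For small $\varepsilon$, the right side of (15) is therefore within $0.2$ of $\sqrt{\pi/2}\approx1.253$. This proves Claim 3 and closes the induction.

Phases 1 and 2 take $O(1/(\eta\gamma)+N)$ steps. After $N$ consecutive inactive steps, the weights never change again. So all active steps of Phase 3 occur within its first $N(4\zeta^2/\eta+8\Lambda N+1)$ steps. Since $N^2\le1/(\eta\gamma)$, the total is $O((\gamma^{-1}+N)/\eta)$. ∎

## E Other Useful Lemmas

**Lemma 2 (The training set).** *With probability at least $0.995$, each class has at least $N/3$ samples, $|g_1+g_2|\le\zeta^2\gamma$, and $|g_j|\le\zeta^2\max\{s_j,\gamma\}$ for all $j\ge3$.*

**Proof.** By Assumption 2,

$$\mathbb E[y(f_1+f_2)]=\mathbb Ey-\sum_{j\ge3}\mathbb E[yf_j]=0,\qquad |y(f_1+f_2)|\le2\Lambda\gamma .$$

Hoeffding's inequality gives the first two statements, each with failure probability at most $0.001$ when $C$ is large.

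Fix $j\ge3$ and condition on $(f_j(X^n))_n$. The labels are then independent uniform signs, so $|g_j|>\zeta^2s_j$ has probability at most $2e^{-N\zeta^4/2}$. Since $|g_j|\le s_j$, a violation also requires $s_j>\zeta^2\gamma$. At most $\min\{M,\zeta^{-4}\gamma^{-2}\}$ indices satisfy this. The total failure probability is thus at most

$$2e^{-N\zeta^4/2}\sum_j\Pr(s_j>\zeta^2\gamma)\le2e^{-N\zeta^4/2}\min\{M,\zeta^{-4}\gamma^{-2}\}\le0.003 .\qquad∎$$

**Lemma 3 (The initial model).** *After Step 1, $\|w\|=O(\sqrt N/\gamma)$ and $w_1,w_2\ge-11\Lambda^2\zeta^2$. For every $j$, we have $w_j\le\zeta^2$ and $s_ju_j\le2\gamma/\zeta$.*

**Proof.** The $k$-th gradient step adds to $w$ the vector

$$-\frac{\lambda_k}{NL}\sum_{n,l}\omega(x^n_l)\,\langle z(X^n),x^n_l\rangle\,x^n_l .$$

Let $c_j$ be the sum of all coefficients placed so far on tokens of pattern $j$. Let $V$ be the sum of the absolute values of all coefficients so far. By (4), $|\langle w,x\rangle-c_j|\le5\nu V$ for every token $x$ of pattern $j$.

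We show by induction that $5\nu V\le\zeta^2/2$ and $c_j\le\zeta^2/2$. While these bounds hold, $\omega\le2$, and $|\langle z(X),x\rangle-z_j(X)|\le10\nu$ for $x$ of pattern $j$. Put $m_j=s_je^{c_j}$. From $z(z-10\nu)\ge z^2/2-50\nu^2$ we get

$$\Delta c_j\le-\lambda_km_j^2/4+50\lambda_k\nu^2 .$$

As $\sum_k\lambda_k\le2\zeta^2/\gamma^2$, this keeps $c_j\le100\zeta^2\varepsilon^2\le\zeta^2/2$. It also shows that the new value of $m_j^2$ is at most

$$2m_j^2e^{-\lambda_km_j^2/2}\le2/\lambda_k.\tag{16}$$

Before step $k$ we therefore have $m_j^2\le\min\{2s_j^2,4/\lambda_k\}$; for $k=0$ this uses $\lambda_0\le1$. It follows that $\lambda_km_j^2\le3s_j\sqrt{\lambda_k}$. So step $k$ increases $V$ by at most

$$\lambda_k\Big(2\sum_jm_j^2+20\nu\Big)\le6\sqrt{N\lambda_k}+20\nu\lambda_k .$$

Summing the geometric series gives $V=O(\sqrt N/\gamma)$. Hence $5\nu V=O(\varepsilon)\le\zeta^2/2$, which closes the induction.

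We conclude that $\|w\|\le2V$ and $w_j\le\zeta^2$. Applying (16) with $k=J$ gives $s_ju_j\le2\gamma/\zeta$. Finally, for $i=1,2$ we have $z_i\le2\Lambda\gamma$, so $\Delta c_i\ge-5\Lambda^2\gamma^2\lambda_k$. Hence $c_i\ge-10\Lambda^2\zeta^2$ and $w_i\ge-11\Lambda^2\zeta^2$. ∎

**Lemma 4 (The network in the coordinates (2)).** *Call $(w,v)$ $B$-bounded if $\|w\|,\|v\|\le B$ and $\omega(x)\le B$ for all tokens. Let $h$ be at most a sufficiently small inverse polynomial in $B,L,1/\eta,1/\gamma,1/\nu$. If $(w,v)$ is $B$-bounded and $\|\theta\|\le h$, then:*

*(i) $|\rho F(X)-G(X)|\le1/2$ for every input.*

*(ii) For every query, the ratio of the attention weights on $x_r$ and $x_{r'}$ is within a factor 2 of $\omega(x_r)/\omega(x_{r'})$.*

*(iii) An active step satisfies*

$$\|\Delta v-\eta yz(X)\|\le\eta\nu,\qquad\Big\|\Delta w-\frac{\eta y}{L}\sum_l\varphi(x_l)x_l\Big\|\le\eta\nu .$$

*Moreover, $\|\theta\|\le h$ holds as long as all earlier iterates were $B$-bounded and at most $6/(\eta\gamma)$ active steps have occurred.*

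**Proof.** The zero token has key and value zero. Substituting (2) into (1) gives exactly

$$\rho F=\frac1L\sum_l\big[(1+o_+)\mathrm{Relu}(G_l)-(1+o_-)\mathrm{Relu}(-G_l)\big],$$

where

$$G_l=\frac{\frac1L\sum_r\omega_{rl}(\langle v,x_r\rangle+v_0)}{1+\frac hL\sum_r\omega_{rl}},\qquad \log\omega_{rl}=(\langle w,x_r\rangle+w_0-b)(1+q_0+\langle q,x_l\rangle)+b .$$

For query $l$, the attention weights on the nonzero tokens are proportional to $\omega_{rl}$. If $\|\theta\|\le h$, then $\log\omega_{rl}=\langle w,x_r\rangle+O(h(B+b))$. This gives (ii).

It also follows that $G_l$, $\nabla_vG_l$ and $\nabla_wG_l$ differ by at most $h\cdot\mathrm{poly}(B,b)$ from $G$, $z(X)$ and $\frac1L\sum_r\varphi(x_r)x_r$, respectively. As a function of $G_l$, the bracket has slope in $[1-h,1+h]$. By our convention for $\mathrm{Relu}'(0)$, this includes the point $G_l=0$.

By the chain rule, an active step of size $\eta\rho h^2$ changes $(w,v)$ by $\eta y\nabla_{(w,v)}(\rho F)$. Since $b=\log(L/h)$, statements (i) and (iii) follow for small $h$.

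By the scalings in (2), the same step changes each coordinate of $\theta$ by at most $\eta\rho^2h^2$ times the corresponding partial derivative of $\rho F$, in absolute value. The formulas above give $\|\nabla_\theta(\rho F)\|\le\mathrm{poly}(B,b)$. Starting from $\theta=0$, induction over at most $6/(\eta\gamma)$ active steps gives

$$\|\theta\|\le6\rho^2h^2\,\mathrm{poly}(B,b)/\gamma\le h .\qquad∎$$
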